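# HyAdamC Minimizes Linearly Tilted Losses: Sharp Regret Bounds for Time-Varying Smooth Convex Losses under Smooth I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** HyAdamC is an Adam-based optimizer with an outlier-resistant momentum, for which Kim and Choi claimed $O(\sqrt T)$ regret under bounded gradients. We show that this claim fails, and we replace it with a sharp theorem for the same recursions with fixed decay rates. We consider smooth convex losses on a box, chosen in advance. Their gradients are observed with additive i.i.d. noise that has a smooth density and a finite moment of some positive order, so the noise may be skewed and may have no mean. We prove that the entire bias of HyAdamC is a linear tilt $\langle c,w\rangle$ that does not depend on the losses. The regret on the tilted losses is $O(\sqrt T+S_T)$, where $S_T$ is the total variation of the noise-free gradients. For symmetric noise the tilt vanishes and the regret is $O(\sqrt T+V_T)$, where $V_T$ is the squared variation. Both bounds are tight when the noise has finite Fisher information and the gradient bound is large enough. In contrast, Adam and AMSGrad can have linear regret under Cauchy noise even when $V_T$ is bounded.

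**Keywords:** first-order optimization; Adam optimization; regret bound; heavy-tailed noise; gradient variation

## 1. Introduction

Neural networks are usually trained from noisy gradients, and a few extreme gradients can dominate the moving averages kept by Adam [2]. Kim and Choi [1] designed HyAdamC to limit this effect. It combines the Student-t momentum of TAdam [3], a centered second momentum of the kind used in AdaBelief [4], the friction of diffGrad [5], and the warm-up of RAdam [6].

Their main theoretical result [1, Theorem 3] is a regret bound, from which they conclude that $R_T=O(\sqrt T)$ [1, Equation (26)]. It has three weaknesses. First, the bound divides by the smallest momentum coefficient, which is zero under the stated initialization. Second, the conclusion is false, as we show in Theorem 3(c). Third, it assumes bounded gradients, so it cannot measure the resistance to outliers that motivates the method.

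Our analysis starts from an invariance. Adding one vector to both the gradients and the first momentum changes none of the adaptive coefficients of HyAdamC. Consequently, its average update is an exactly affine function of the true gradient, although each individual update is highly nonlinear.

For smooth convex losses on a box, fixed in advance, and additive i.i.d. noise with a smooth density (Section 2.2), our contributions are as follows.

- First, we prove that HyAdamC has regret $O(\sqrt T+S_T)$ on the losses $f_t(w)+\langle c,w\rangle$. The vector $c$ depends only on the noise law and the hyperparameters. The bound holds in every $L^r$, even if the noise has no mean.
- Second, for symmetric noise we prove that $c=0$ and improve the bound to $O(\sqrt T+V_T)$. Thus the noise-free gradients may change by $T^{-1/4}$ in every round at no cost in the rate.
- Third, we show that a small fraction $\theta$ of outliers of size $M\ge1$ moves $c$ by $O(\theta M^\kappa)$ whenever this quantity is small. Here $\kappa>0$ can be taken arbitrarily small.
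- Fourth, we prove matching lower bounds when the noise has finite Fisher information and the gradient bound is large enough. We also prove that neither Adam nor AMSGrad satisfies the $O(\sqrt T+V_T)$ bound.

Section 2 fixes the setting, and Section 3 reviews earlier work. Section 4 proves the upper bounds. Section 5 gives the lower bounds and comparisons. Sections 6 and 7 discuss the scope of the results and conclude.

## 2. Preliminaries

### 2.1. The HyAdamC Algorithm

Operations on vectors are coordinatewise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1_j$ is the $j$th unit vector. Fix $\beta_1\in(1/2,1)$, $\beta_2\in(0,1)$ and $\varepsilon>0$, and put $\rho=2-1/\beta_1\in(0,1)$.

The state of HyAdamC is $z=(m,v,Q,g^-)$, where $g^-$ is the previous gradient. Given a new gradient $g\in\mathbb R^d$, it computes

$$e=g-m,\qquad q=2d\Big(d+\sum_{j=1}^d\frac{e_j^2}{v_j+\varepsilon}\Big)^{-1},\qquad \beta=\frac{Q}{Q+q}.$$

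The new state is $\Phi(z,g)=(m',v',Q',g)$, where

$$m'=m+(1-\beta)e,\qquad v'=\beta_2v+(1-\beta_2)\beta^2e^2,\qquad Q'=\rho Q+q. \tag{1}$$

The time indices in $v'$ follow the call made in [1, Algorithm 2]. The search direction is

$$H(z,g)=a(z,g)\,m',\qquad a(z,g)=\frac{\xi_S(g-g^-)}{\sqrt{v'}+\varepsilon}.$$

The short-term velocity function $\xi_S$ is a sigmoid of $|g-g^-|$, optionally adjusted by the mean and standard deviation of its coordinates. We use only that $\xi_S:\mathbb R^d\to(0,1]^d$ is measurable and even. This covers all six models in [1].

Let $F$ be a compact box, $w_1\in F$ and $Z_1=0$. The iterates are

$$Z_{t+1}=\Phi(Z_t,g_t),\qquad H_t=H(Z_t,g_t),\qquad w_{t+1}=\Pi_F(w_t-\eta_tH_t). \tag{2}$$

The projection $\Pi_F$ enforces the hypothesis $w_t\in F$ of [1, Theorem 3]. The step $\eta_t$ is the learning rate $\alpha_t$ multiplied by the bias correction and the warm-up factor of [6]. We use only that $\eta_t>0$ is deterministic and that $\eta_t/\alpha_t\to1$ exponentially fast. We treat both $\alpha_t=\alpha/\sqrt t$, as in [3,7], and $\alpha_t=\alpha/t$, as printed in [1].

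### 2.2. Losses, Noise and Regret

**(A1)** The losses $f_t$ are convex, differentiable and fixed in advance. On $F$, their gradients are bounded by $G$ and $L$-Lipschitz.

**(A2)** The algorithm observes $g_t=\nabla f_t(w_t)+\zeta_t$. The $\zeta_t$ are i.i.d. with a $C^2$ density $p$ such that, for some $\kappa\in(0,1)$,

$$\int(1+\|x\|)^\kappa\big(p+\|\nabla p\|+\|\nabla^2p\|\big)\,dx<\infty .$$

Condition (A2) holds for nondegenerate Gaussian and Student-t laws, including the Cauchy law, and for smooth compactly supported densities. It also holds for any law with a moment of positive order after convolution with a nondegenerate Gaussian. The coordinates may be dependent, and $\kappa$ may always be decreased.

Put $\Delta_t=\nabla f_t-\nabla f_{t-1}$ and $\delta_t=\sup_F\|\Delta_t\|$, and define

$$S_T=\sum_{t=2}^T\delta_t,\qquad V_T=\sum_{t=2}^T\delta_t^2\le 2GS_T .$$

For $c\in\mathbb R^d$, the *tilted regret* is

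$$R_T^c=\max_{u\in F}\sum_{t=1}^T\big[f_t(w_t)-f_t(u)+\langle c,w_t-u\rangle\big].$$

The ordinary regret is $R_T=R_T^0$.

We fix an exponent $r\ge2$. Constants $C<\infty$ and $\lambda\in(0,1)$ may change from line to line. They may depend on $r,p,\kappa,d,F,G,L$ and the hyperparameters, but not on $T$ or the loss sequence.

## 3. Related Work

### 3.1. Regret of Adam-Based Optimizers

Reddi et al. [7] used rare large gradients to show that Adam can have linear regret, and proposed AMSGrad as a repair. Alacaoglu et al. [8] proved $O(\sqrt T)$ regret for AMSGrad with constant momentum and bounded gradients. Heilman and Mohanty [9] extended the failure of Adam to all decay rates.

Dereich and Jentzen [10] described Adam with fixed decay rates through its averaged vector field, which is nonlinear in the gradient. The closest result to ours is the symmetry theorem of Dereich et al. [11]. For quadratic problems with two-point data, it states that Adam converges to the minimizer at every batch size exactly when the data are symmetric. We treat general time-varying smooth convex losses, and we identify the objective that HyAdamC minimizes when symmetry fails.

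### 3.2. Heavy-Tailed Noise

Under a noise moment of order $s\in(1,2]$, Liu [12] obtained the optimal regret $O(T^{1/s})$ for classical online methods. Pang [13] analyzed Adam under heavy-tailed moment conditions. For a fixed objective and symmetric noise, finite-variance rates are known for median-based estimators (Puchkin et al. [14]) and for nonlinear SGD (Armacki et al. [15]). These works do not cover the recursion (1).

### 3.3. Proof Techniques

The quantity $V_T$ comes from Chiang et al. [16], and Sachs et al. [17] applied it to mean losses. We use the Poisson-equation method of stochastic approximation [18], the controllability approach to minorization [19, Chapter 7], Harris' theorem [20], and Zinkevich's projection inequality [21]. As in [14], finite moments come from order statistics of heavy-tailed samples. Our counterexamples adapt the rare large gradients of [7].

## 4. Proposed Analysis

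### 4.1. Introduction

Let $Q_*=2/(1-\rho)$ and $k_0=(1-\beta_2)^{-1/2}$. We work on the state space

$$\mathcal Z=\{(m,v,Q,g^-):\ v\ge0,\ 0<Q\le Q_*,\ |g^--m|\le k_0\sqrt v\}.$$

It is preserved by $\Phi$, because $0<q\le2$ and $g-m'=\beta e$. The first step has $\beta=0$, so $Z_2=(g_1,0,q,g_1)\in\mathcal Z$.

Define the shift $\tau_hz=(m+h,v,Q,g^-+h)$ and the reflection $\iota z=(-m,v,Q,-g^-)$. Equation (1) gives

$$\Phi(\tau_hz,g+h)=\tau_h\Phi(z,g),\quad a(\tau_hz,g+h)=a(z,g),\quad H(\tau_hz,g+h)=H(z,g)+h\,a(z,g), \tag{3}$$

$$\Phi(\iota z,-g)=\iota\Phi(z,g),\quad a(\iota z,-g)=a(z,g),\quad H(\iota z,-g)=-H(z,g). \tag{4}$$

To use these identities, we first show that the search direction has finite moments and that the state forgets its past.

### 4.2. Moment Bounds for the Robust First Momentum

Define

$$B(z)=1+\frac1Q+\Big\|\frac{m}{\sqrt v+\varepsilon}\Big\|,\qquad N(z)=\|m\|+\|\sqrt v\|,\qquad U=B+N^{\kappa/(2r)}.$$

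The sublevel sets of $U$ in $\mathcal Z$ are compact.

**Lemma 1.** *There is $\Lambda>1$ such that, for all $z\in\mathcal Z$, $g\in\mathbb R^d$ and $z'=\Phi(z,g)$,*

$$\max\{1/q,\ 1/(1-\beta)\}\le C(1+\|g-g^-\|^2), \tag{5}$$

$$\|H(z,g)\|\le B(z')\le\min\{\Lambda B(z),\ C(1+\|g\|+\|g^-\|)^2\}, \tag{6}$$

$$\|m'\|\le\beta\|m\|+\|g\|,\qquad \|\sqrt{v'}\|\le\sqrt{\beta_2}\,\|\sqrt v\|+\|m\|+\|g\|. \tag{7}$$

**Proof.** Since $|e_j|\le\|g-g^-\|+k_0\sqrt{v_j}$, we have $1/q\le\frac12+k_0^2+\|g-g^-\|^2/\varepsilon$. Together with $1-\beta\ge q/(Q_*+2)$, this proves (5).

The first inequality in (6) holds because $\xi_S\le1$. Next, $1/Q'\le1/(\rho Q)$, $\sqrt{v'}+\varepsilon\ge\sqrt{\beta_2}(\sqrt v+\varepsilon)$, and

$$|m'-m|=(q/Q)\,\beta|e|\le(2k_0/Q)\sqrt{v'}.$$

These give $B(z')\le\Lambda B(z)$. The other bound in (6) follows from $1/Q'\le1/q$ and $|m'|\le|g|+k_0\sqrt{v'}$. Finally, (7) is immediate from (1). □

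**Lemma 2.** *Let $z_0\in\mathcal Z$ and $z_k=\Phi(z_{k-1},g_k)$, where $\|g_k-\zeta_k\|\le G$. For $s\in\{1,2r\}$,*

$$\mathbb E\,U(z_n)^s\le C\big(1+\lambda^nU(z_0)^s\big). \tag{8}$$

*The constants in (8) depend on $p$ only through an upper bound on $\mathbb E\|\zeta_1\|^\kappa$. Moreover, there is a constant $t_0$ such that the run (2) satisfies $\mathbb E\,U(Z_t)^{2r}\le C$ for all $t\ge t_0$.*

**Proof.** Call a step $k\ge2$ *good* if $\|\zeta_{k-1}\|\le K$ and $\|\zeta_k\|\le K$. Put $\omega=\Lambda^{-s}/2$. By Markov's inequality, we can choose $K$ so that each step $k\ge2$ fails to be good with probability at most $\omega^2$. Among $j$ consecutive steps, $\lfloor j/2\rfloor$ are determined by disjoint pairs of noise variables. So the probability that none of the $j$ steps is good is at most $\omega^{j-1}$.

If the last good step up to time $n$ is $n-j$, then (6) gives $B(z_n)\le C\Lambda^j$. If there is none, then $B(z_n)\le\Lambda^nB(z_0)$. Summing over these cases yields

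$$\mathbb E\,B(z_n)^s\le C\big(1+2^{-n}B(z_0)^s\big).$$

At a good step, (5) gives $\beta\le\bar\beta$ for a constant $\bar\beta<1$. Let $n_k$ count the good steps among $k+2,\dots,n$. By (7),

$$\|m_n\|\le\bar\beta^{\,n_0}\|m_0\|+\sum_{k=1}^n\bar\beta^{\,n_k}(G+\|\zeta_k\|).$$

Put $\nu=s\kappa/(2r)\le\kappa$. The count $n_k$ is independent of $\zeta_k$, and the disjoint pairs give $\mathbb E\bar\beta^{\nu n_k}\le C\lambda^{n-k}$. Since $x^\nu$ is subadditive, $\mathbb E\|m_n\|^\nu\le C(1+\lambda^n\|m_0\|^\nu)$. Iterating the second inequality in (7) then gives $\mathbb E\,N(z_n)^\nu\le C(1+\lambda^nN(z_0)^\nu)$. This proves (8).

For the run (2), $N(Z_2)=\|g_1\|$, so every $N(Z_t)$ has a bounded $\kappa$th moment. By (6),

$$B(Z_{2j+1})\le C\Lambda^{2j}\min_{1\le i\le j}\big(1+\|\zeta_{2i-1}\|+\|\zeta_{2i}\|\big)^2 .$$

The minimum of $j$ independent variables with tails $O(x^{-\kappa})$ has tail $O(x^{-j\kappa})$. Choose $j>4r/\kappa$ and $t_0=2j+1$. Then $\mathbb E\,U(Z_{t_0})^{2r}\le C$, and we apply (8) conditionally from time $t_0$. □

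### 4.3. Mixing of the Adaptive Coefficients

We next show that the noise can move all $3d+1$ coordinates of the state.

**Lemma 3.** *Let the inputs be $g_k=\zeta_k$. For every compact $\mathcal K\subset\mathcal Z$ and every sufficiently large $n$, the laws of $z_n$ for $z_0\in\mathcal K$ dominate a common nonzero measure.*

**Proof.** By (3), we may translate the noise and assume $p(0)>0$. Let $z_*=(0,0,Q_*,0)$. The map $\Phi$ is analytic on the open region $\{v>-\varepsilon,\ Q>0\}$ and preserves it. Let $\Psi_\ell(z,x)$ be the state reached from $z$ under inputs $x=(g_1,\dots,g_\ell)$.

*Step 1: $\partial_x\Psi_\ell(z_*,x)$ has rank $3d+1$ for some $\ell$ and $x$.* We use the innovations $e_1,\dots,e_\ell$ as variables, which is a triangular change of coordinates. The pair $(v,Q)$ depends on them only through the squares $y_k=e_k^2$. A step with $e=0$ maps $(v,Q)$ to $(\beta_2v,\rho Q+2)$.

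Take $y_1=Y\mathbf 1_1$ and $y_k=0$ for $k\ge2$. Write $v^{(k)}$ for the second momentum before step $k$, and $\beta^{(k)}$ for the coefficient used in that step. For $k\ge2$, the derivatives of the pair $(v,Q)$ after step $k+1$ are

$$\partial_{y_{k+1,j}}(v,Q)=\Big((1-\beta_2)(\beta^{(k+1)})^2\mathbf 1_j,\ \frac{-2}{d\,(v^{(k+1)}_j+\varepsilon)}\Big),\qquad j=1,\dots,d,$$

$$\partial_{y_{k,1}}(v,Q)=\Big(\beta_2(1-\beta_2)(\beta^{(k)})^2\mathbf 1_1,\ \frac{-2\rho}{d\,(v^{(k)}_1+\varepsilon)}\Big).$$

Put $s_k=(\beta^{(k)})^2(v^{(k)}_1+\varepsilon)$. These $d+1$ vectors are independent unless $s_{k+1}=(\beta_2/\rho)s_k$.

Since $Q_*/(Q_*+2)=\beta_1$, we have $s_k\to\beta_1^2\varepsilon>0$. If the equality held for all $k\ge2$, it would therefore force $\beta_2=\rho$ and $s_2=\beta_1^2\varepsilon$. This is impossible for large $Y$, because

$$v^{(2)}_1\ge(1-\beta_2)\beta_1^2Y,\qquad \beta^{(2)}\ge\frac{\rho Q_*}{\rho Q_*+2}.$$

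So the rank in $(v,Q)$ is $d+1$ for some $Y$ and $k$. It remains so after a small perturbation that makes all entries of $y_1,\dots,y_{k+1}$ positive. At such a point, the rank with respect to the innovations is also $d+1$.

Now append two steps with zero innovations, and put $\ell=k+3$. These steps act invertibly on $(v,Q)$. The derivatives with respect to their innovations vanish on $(v,Q)$. On $(m,\,g^--m)$ they equal

$$\big((1-\beta^{(\ell-1)})I,\ 0\big)\qquad\text{and}\qquad\big((1-\beta^{(\ell)})I,\ \beta^{(\ell)}I\big).$$

Hence the total rank is $3d+1$.

*Step 2: minorization near $z_*$.* A nonzero analytic minor is nonzero on a dense set. We can therefore choose a full-rank point $x_*$ so close to $0$ that the input density is bounded below near $x_*$. Split $x=(x',x'')$ so that $\partial_{x'}\Psi_\ell(z_*,x_*)$ is invertible. Then $(z,x',x'')\mapsto(z,\Psi_\ell(z,x),x'')$ is a local diffeomorphism, and its image contains a product of neighborhoods. By a change of variables, the $\ell$-step laws from all $z$ in a neighborhood $O$ of $z_*$ dominate a fixed multiple of Lebesgue measure on a fixed ball.

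*Step 3: reaching $O$.* Under the constant input $0$, (5) keeps $\beta$ away from $1$ after the first step. Thus $m\to0$, $v\to0$, $q\to2$ and $Q\to Q_*$, uniformly on $\mathcal K$. For large $n$, this input sends $\mathcal K$ into $O$ in $n-\ell$ steps. By compactness, so do all sufficiently small inputs, and these have positive probability. Step 2 completes the proof. □

### 4.4. The Affine Mean Field

Let $\mathfrak B$ be the Banach space of measurable functions on $\mathcal Z$ with finite norm $\|\psi\|_U=\sup|\psi|/U$. Vector-valued functions are treated coordinatewise. For a fixed true gradient $\mu\in\mathbb R^d$, define

$$P_\mu\psi(z)=\int\psi(\Phi(z,g))\,p(g-\mu)\,dg,\qquad \bar H_\mu(z)=\int H(z,g)\,p(g-\mu)\,dg,$$

and define $\bar a_\mu$ from $a$ in the same way. Lemma 1 gives

$$U(\Phi(z,g))\le C\,U(z)(1+\|g\|)^\kappa,\qquad \|H(z,g)\|\le\Lambda U(z),\qquad \|a(z,g)\|\le1/\varepsilon. \tag{9}$$

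By (A2) and the continuity of translations, $\mu\mapsto p(\cdot-\mu)$ is $C^2$ as a map into $L^1((1+\|g\|)^\kappa dg)$. Hence $\mu\mapsto P_\mu$ is $C^2$ in operator norm on $\mathfrak B$, and $\bar H_\mu$ and $\bar a_\mu$ are $C^2$ maps into $\mathfrak B$.

We use Harris' theorem in the following form [20, Theorems 1.2 and 3.2]. Suppose that a Markov kernel $P$ satisfies $PU\le U/2+C_1$. Suppose also that the measures $P(z,\cdot)$ with $U(z)\le5C_1$ dominate a common nonzero measure. Then $P$ has a unique invariant law $\pi$, which satisfies $\pi U<\infty$ and $\|P^k\psi-\pi\psi\|_U\le C\lambda^k\|\psi\|_U$.

**Lemma 4.** *Each $P_\mu$ has a unique invariant law $\pi_\mu$, and the following hold.*

*(a) There are $A\in(0,\infty)^d$ and $c\in\mathbb R^d$, depending only on $p,\beta_1,\beta_2,\varepsilon$ and $\xi_S$, such that*

$$\pi_\mu\bar a_\mu=A,\qquad \pi_\mu\bar H_\mu=A\,(\mu+c)\qquad\text{for all }\mu. \tag{10}$$

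*If $p$ is even, then $c=0$.*

*(b) Let $\mu\mapsto\psi_\mu\in\mathfrak B$ be $C^j$, where $j\in\{1,2\}$. Then $P_\mu^k\psi_\mu-\pi_\mu\psi_\mu$ is $C^j$ in $\mu$. On bounded sets of $\mu$, its derivatives of orders $0,\dots,j$ have norm at most $C\lambda^k$.*

**Proof.** By Lemmas 2 and 3, Harris' theorem applies to $P_0^n$ for large $n$. By uniqueness, its invariant law $\pi_0$ is also invariant for $P_0$. Geometric convergence extends to all powers because $P_0$ is bounded on $\mathfrak B$.

Equation (3) gives

$$(P_{\mu+h}\psi)\circ\tau_h=P_\mu(\psi\circ\tau_h),\qquad \bar a_{\mu+h}\circ\tau_h=\bar a_\mu,\qquad \bar H_{\mu+h}\circ\tau_h=\bar H_\mu+h\,\bar a_\mu. \tag{11}$$

Thus $\pi_\mu$ is the image of $\pi_0$ under $\tau_\mu$. Since $U\circ\tau_h\le CU$ for bounded $h$, the convergence is uniform on bounded sets of $\mu$.

Put $A=\pi_0\bar a_0>0$ and $c=\pi_0\bar H_0/A$. Then (10) follows from (11). If $p$ is even, (4) and uniqueness show that $\pi_0$ is $\iota$-invariant. As $\bar H_0\circ\iota=-\bar H_0$, we get $c=0$.

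For (b), let $P_\mu$ act on the quotient of $\mathfrak B$ by the constants. There its $n$th power has norm at most $C\lambda^n$. Also, $I-P_\mu$ is a $C^2$ family of bounded operators from this quotient to $\mathfrak B$. By the product rule, the derivatives of $(I-P_\mu)P_\mu^n\psi_\mu$ up to order $j$ have norm at most $C(n+1)^2\lambda^n$. The claim follows, with a larger $\lambda$, from

$$P_\mu^k\psi_\mu-\pi_\mu\psi_\mu=\sum_{n\ge k}(I-P_\mu)P_\mu^n\psi_\mu .\qquad\square$$

### 4.5. Regret Bound Analysis

Put $W_T=V_T$ if $p$ is even or $d=1$, and $W_T=S_T$ otherwise. In all cases $V_T\le CW_T$ and $W_T\le CS_T$.

**Theorem 1.** *Assume (A1) and (A2), and let $A$ and $c$ be as in Lemma 4.*

*(a) If $\alpha_t=\alpha/\sqrt t$ with any $\alpha>0$, then for every $r\ge2$ and all $T$,*

$$\big\|\max\{R_T^c,0\}\big\|_{L^r}\le C\,(\sqrt T+W_T).$$

*(b) If each $f_t$ is $\sigma$-strongly convex in the Euclidean norm, and $\alpha_t=\alpha/t$ with $\alpha\sigma\min_iA_i\ge1$, then*

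$$\mathbb E\,R_T^c\le C\,(1+\log T+W_T).$$

*For even $p$, these are bounds on the ordinary regret $R_T$, with $W_T=V_T$.*

**Proof.** The rounds before $t_0$ cost $O(1)$, so assume $T>t_0$. Let $u$ minimize the sum of the tilted losses. It is deterministic. Write $\mu_t=\nabla f_t(w_t)$, $U_t=U(Z_t)$ and $\mathcal G_t=\sigma(\zeta_1,\dots,\zeta_{t-1})$. Then $w_t$, $\mu_t$ and $Z_t$ are $\mathcal G_t$-measurable. For $t>t_0$, (9) and (A1) give

$$\|w_t-w_{t-1}\|+\|\mu_t-\mu_{t-1}-\Delta_t(w_t)\|\le C\alpha_tU_{t-1},\qquad \|\mu_t-\mu_{t-1}\|^2\le C(\delta_t^2+\alpha_tU_{t-1}). \tag{12}$$

The second bound also uses the boundedness of the true gradients. By Lemma 2, $U_t^2$ and $U_tU_{t-1}$ are bounded in $L^r$.

Write $X\simeq Y$ if $X-Y=M+E$, where

$$\mathbb EM=0,\qquad \|M\|_{L^r}\le C\sqrt T,\qquad \|E\|_{L^r}\le C\Big(1+\sum_{t\le T}\alpha_t+W_T\Big).$$

By Burkholder's inequality, any sum of at most $T$ martingale differences that are bounded in $L^r$ qualifies as $M$.

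Fix a coordinate $i$ and put $y_t=w_{t,i}-u_i$. Steps 1–3 prove that

$$X_i:=\sum_{t=t_0}^T\big[H_{t,i}-A_i(\mu_{t,i}+c_i)\big]y_t\simeq0. \tag{13}$$

*Step 1: the Poisson equation.* Define

$$\Gamma(\mu,\cdot)=\sum_{k\ge0}\big[P_\mu^k\bar H_{\mu,i}-A_i(\mu_i+c_i)\big],\qquad \Gamma^a(\mu,\cdot)=\sum_{k\ge0}\big[P_\mu^k\bar a_{\mu,i}-A_i\big].$$

By Lemma 4, both are $C^2$ maps into $\mathfrak B$, and $\Gamma-P_\mu\Gamma=\bar H_{\mu,i}-A_i(\mu_i+c_i)$. Therefore

$$H_{t,i}-A_i(\mu_{t,i}+c_i)+\Gamma(\mu_t,Z_{t+1})-\Gamma(\mu_t,Z_t)$$

is a martingale difference bounded in $L^r$. Multiplying by $y_t$ and summing by parts gives

$$X_i\simeq\sum_{t=t_0+1}^T\big[\Gamma(\mu_t,Z_t)y_t-\Gamma(\mu_{t-1},Z_t)y_{t-1}\big].$$

Put $J=\nabla_\mu\Gamma$ and $\theta_t(w)=(w_i-u_i)\Delta_t(w)$. By Taylor's formula and (12), the $t$th summand differs from $\langle J(\mu_t,Z_t),\theta_t(w_t)\rangle$ by at most $CU_t(\delta_t^2+\alpha_tU_{t-1})$. Hence

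$$X_i\simeq\sum_{t=t_0+1}^T\langle J(\mu_t,Z_t),\theta_t(w_t)\rangle. \tag{14}$$

The right side has $L^r$ norm at most $CS_T$. This proves (13) when $W_T=S_T$.

*Step 2: averaging the first-order error.* The function $\theta_t$ is deterministic, bounded by $C\delta_t$, and $C$-Lipschitz. Put

$$\bar J(\mu)=\pi_\mu J(\mu,\cdot),\qquad \chi_k(\mu,\cdot)=P_\mu^kJ(\mu,\cdot)-\bar J(\mu).$$

By Lemma 4(b), $\chi_k$ and its first derivative have norm at most $C\lambda^k$ for $\|\mu\|\le G$. For $s\le t$, define

$$Y_{t,s}=\langle\chi_{t-s}(\mu_s,Z_s),\theta_t(w_s)\rangle,\qquad Y'_{t,s}=\langle\chi_{t-s}(\mu_{s-1},Z_s),\theta_t(w_{s-1})\rangle .$$

Since $P_\mu\chi_k=\chi_{k+1}$, we have $\mathbb E[Y'_{t,s}\mid\mathcal G_{s-1}]=Y_{t,s-1}$. Now write

$$Y_{t,t}=Y_{t,t_0}+\sum_{s=t_0+1}^t(Y_{t,s}-Y'_{t,s})+\sum_{s=t_0+1}^t(Y'_{t,s}-Y_{t,s-1}),$$

and sum over $t$. The three parts are bounded as follows.

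- The first part contributes $O(1)$, because $\|Y_{t,t_0}\|_{L^r}\le C\lambda^{t-t_0}$.
- By (12), $\|Y_{t,s}-Y'_{t,s}\|_{L^r}\le C\lambda^{t-s}(\delta_t\delta_s+\alpha_s)$. Since $2\delta_t\delta_s\le\delta_t^2+\delta_s^2$, the second part contributes $O(V_T+\sum_s\alpha_s)$.
- For each $s$, the sum $\sum_{t=s}^T(Y'_{t,s}-Y_{t,s-1})$ is a martingale difference. It is bounded in $L^r$ because its terms decay geometrically.

Thus $\sum_tY_{t,t}\simeq0$, and (14) becomes

$$X_i\simeq\sum_{t=t_0+1}^T\langle\bar J(\mu_t),\Delta_t(w_t)\rangle\,y_t. \tag{15}$$

*Step 3: the averaged error telescopes.* By (11),

$$\Gamma(\mu+h,\tau_hz)=\Gamma(\mu,z)+h_i\Gamma^a(\mu,z).$$

Differentiate in $\mu$ at $0$ and integrate against $\pi_0$. This gives

$$\bar J(h)=\bar J(0)+h_i\,\pi_0\nabla_\mu\Gamma^a(0,\cdot).$$

If $p$ is even, (4) gives $\Gamma^a(-\mu,\iota z)=\Gamma^a(\mu,z)$. Then $\mu\mapsto\pi_0\Gamma^a(\mu,\cdot)$ is even, so its gradient vanishes at $0$ and $\bar J$ is constant. If $d=1$, then $\bar J$ is an affine function of one variable. In both cases $\bar J=\nabla\phi$ for a polynomial $\phi$ of degree at most two. By (12),

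$$\big|\langle\bar J(\mu_t),\Delta_t(w_t)\rangle-\phi(\mu_t)+\phi(\mu_{t-1})\big|\le C(\delta_t^2+\alpha_tU_{t-1}).$$

Summation by parts bounds $\big|\sum_t(\phi(\mu_t)-\phi(\mu_{t-1}))y_t\big|$ by $C+C\sum_t\alpha_tU_{t-1}$. So (15) implies (13).

*Step 4: the regret.* Projection on a box acts coordinatewise, so $y_{t+1}^2\le(y_t-\eta_tH_{t,i})^2$. Moreover, $\sum_t|1/\eta_t-1/\alpha_t|<\infty$. Therefore

$$\sum_{t=t_0}^TH_{t,i}y_t\le C+\frac12\sum_{t=t_0+1}^T\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)y_t^2+C\sum_{t=t_0}^T\alpha_tH_{t,i}^2. \tag{16}$$

Take $\sigma=0$ in case (a). Convexity bounds the tilted regret in round $t$ by $\langle\mu_t+c,w_t-u\rangle-\frac\sigma2\|w_t-u\|_2^2$. With (16) and the definition of $X_i$, this yields

$$R_T^c\le C+C\sum_{t=t_0}^T\alpha_tU_t^2-\sum_i\frac{X_i}{A_i}+\frac12\sum_i\sum_{t=t_0+1}^T\Big[\frac1{A_i}\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)-\sigma\Big](w_{t,i}-u_i)^2 .$$

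In case (a), the last term and $\sum_t\alpha_t$ are $O(\sqrt T)$. In case (b), the last term is nonpositive and $\sum_t\alpha_t=O(1+\log T)$. Both claims now follow from (13). □

The next result measures how far outliers can move the tilt.

**Theorem 2.** *Let $p$ satisfy (A2). There are $C,\vartheta_0>0$ with the following property. If $p'$ satisfies (A2) with the same $\kappa$ and*

$$\vartheta:=\int(1+\|x\|)^\kappa|p'-p|\,dx\le\vartheta_0,$$

*then $\|c(p')-c(p)\|\le C\vartheta$. For $p'=(1-\theta)p+\theta p(\cdot-x_0)$, one has $\vartheta\le C\theta(1+\|x_0\|)^\kappa$.*

**Proof.** Use primes for the objects defined from $p'$, and take $\mu=0$ throughout. For $\vartheta\le1$, the constants in (8) are uniform in $p'$. Integrating (8) against $\pi'$ and letting $n\to\infty$ gives $\pi'U\le C$. The Poisson equation and $\pi'P'=\pi'$ give

$$A_i'c_i'-A_ic_i=\pi'\big[\bar H_i'-\bar H_i+(P'-P)\Gamma(0,\cdot)\big].$$

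By (9), the integrand is at most $C\vartheta U$ in absolute value. The same argument with $\Gamma^a$ gives $|A_i'-A_i|\le C\vartheta$. Since $A_i>0$, the first claim follows. The second follows from $1+\|x+x_0\|\le(1+\|x\|)(1+\|x_0\|)$. □

## 5. Lower Bounds and Comparisons

Throughout this section, $F=[-1,1]^d$ and $\alpha_t=\alpha/\sqrt t$, unless stated otherwise.

### 5.1. Sharpness of the Regret Bound

**Theorem 3.** *The following hold for all hyperparameters allowed in Section 2.1.*

*(a) Assume (A2). For the fixed loss $f(w)=-\langle c,w\rangle/2$, we have $\mathbb E R_T=\|c\|_1T-O(\sqrt T)$. Hence HyAdamC has sublinear expected regret on every fixed smooth convex loss if and only if $c=0$.*

*(b) Assume (A2) and $\mathcal I=\int(\partial_1p)^2/p<\infty$. There is $G_0$ such that, for $G\ge G_0$ and $0\le W\le T$,*

$$\sup\{\mathbb E R_T^c:\ (f_t)\text{ satisfies (A1)},\ W_T\le W\}=\Theta(\sqrt T+W).$$

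*(c) There is a deterministic sequence of linear losses with bounded gradients on which HyAdamC, given exact gradients, has $\liminf_TR_T/T\ge1$.*

**Proof.** (a) The tilted loss equals $-f$, so $R_T+R_T^c=\|c\|_1T$. Theorem 1 gives $0\le\mathbb ER_T^c\le C\sqrt T$. It also gives sublinear regret on every fixed loss when $c=0$.

(b) Let $p'=(1-\theta)p+\theta p(\cdot-\mathbf 1_1/\theta)$. The distance in Theorem 2 is $O(\theta^{1-\kappa})$, so we can fix $\theta\in(0,1)$ with $\|c(p')-c\|\le1/4$. Put $G_0=1/\theta+\|c\|$. Let $I_t$ be independent Bernoulli($\theta$) variables, independent of the noise, and consider

$$f_t(w)=(I_t/\theta-1/2)\,w_1-\langle c,w\rangle .$$

The algorithm sees the gradient of the fixed loss $-w_1/2-\langle c,w\rangle$ plus noise with density $p'$. After tilting by $c(p')$, this loss is linear and its first slope is at most $-1/4$. Each coordinate contributes a nonnegative amount to its regret. So Theorem 1, applied to $p'$, gives

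$$\Big\|\sum_{t\le n}(1-w_{t,1})\Big\|_{L^4}\le C\sqrt n. \tag{17}$$

Since $I_t$ is independent of $w_t$, comparison with $u=-\mathbf 1_1$ yields

$$\mathbb E R_n^c\ge\tfrac12\,\mathbb E\sum_{t\le n}(1+w_{t,1})\ge n-C\sqrt n .$$

Some deterministic choice of $I_1,\dots,I_n$ attains this bound. Take $n=\lfloor\theta^2W\rfloor$, and use the loss $-\langle c,w\rangle$ after round $n$. Then $S_T,V_T\le n/\theta^2\le W$. Thus the supremum is at least $\theta^2W-C\sqrt T$.

For the $\sqrt T$ term we use the standard two-point argument. Consider the fixed losses $\pm sw_1-\langle c,w\rangle$, with $s=T^{-1/2}\min\{1,1/(2\sqrt{\mathcal I})\}$. We have

$$\int\big(\sqrt{p(x-s\mathbf 1_1)}-\sqrt{p(x+s\mathbf 1_1)}\big)^2dx\le s^2\mathcal I .$$

So the two laws of $(g_1,\dots,g_T)$ are within total variation distance $s\sqrt{T\mathcal I}\le1/2$. The two expected tilted regrets sum to

$$s\sum_t\big(2+\mathbb E_+w_{t,1}-\mathbb E_-w_{t,1}\big)\ge sT .$$

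Hence the supremum is also $\Omega(\sqrt T)$. The two lower bounds together give $\Omega(\sqrt T+W)$, and Theorem 1 gives the upper bound.

(c) Use the Bernoulli construction with a smooth, even, compactly supported $p$, so that $c=0$. The observed $g_t$ are then bounded and i.i.d. with mean $\mathbf 1_1/2$. The same run arises from the losses $\langle g_t,w\rangle$ with exact gradients.

By (17) and the Borel–Cantelli lemma, $\sum_{t\le T}(1-w_{t,1})=o(T)$ almost surely. The regret against $-\mathbf 1_1$ equals $\frac12\sum_{t\le T}(1+w_{t,1})$ plus a martingale with bounded increments. It is therefore $T-o(T)$ almost surely, and we fix one such realization. □

The schedule $\alpha/t$ does not rescue [1, Equation (26)]. For exact gradients bounded by $1$, we have $\|H_t\|\le1/\varepsilon$. So for a small constant $\omega$ and large $T$, the iterate moves by at most $1/2$ during the last $\lfloor\omega T\rfloor$ rounds. Use zero losses before these rounds. Then one of the two losses $w\mapsto\pm\langle\mathbf 1_1,w\rangle$ costs at least $1/2$ in each of them.

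### 5.2. Comparison with Adam and AMSGrad

Adam uses the weight update in (2) with

$$m_{t+1}=\beta_1m_t+(1-\beta_1)g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)g_t^2,\qquad H_t=\frac{m_{t+1}}{\sqrt{v_{t+1}}+\varepsilon}.$$

It starts from $m_1=v_1=0$, and its bias corrections are absorbed in $\eta_t$. AMSGrad replaces $v_{t+1}$ in the denominator by $\max_{k\le t+1}v_k$.

**Theorem 4.** *Let $d=1$ and $\beta_1^2<\beta_2$, let the initial point be $0$, and let the noise be standard Cauchy.*

*(a) There are constants $G$ and $V$ such that, for all large $T$, Adam has $\mathbb ER_T=\Omega(T)$ on a sequence of linear losses with slopes bounded by $G$ and $V_T\le V$.*

*(b) AMSGrad has $\mathbb ER_T=\Omega(T)$ on the fixed loss $f(w)=w$.*

*HyAdamC has $\mathbb ER_T=O(\sqrt T)$ in both cases.*

**Proof.** (a) Fix a continuous, piecewise linear, $1$-periodic function $h$ with finitely many zeros per period, such that $\int_0^1h>0$ and $\int_0^1\operatorname{sign}h<0$. A tall narrow spike on a negative background will do.

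For $\omega\in(0,1)$ and $M\ge1$, put $n=\lceil\omega\sqrt T\rceil$, $h_t=h(t/n)$ and $f_t(w)=Mh_tw$. Then $V_T\le CM^2/\omega^2$. In this part, $C$ is independent of $\omega$ and $M$.

By the Cauchy–Schwarz inequality and $\beta_1^2<\beta_2$, we have $|H_t|\le C$. Let $D_t=\sum_{k\le t}\beta_2^{(t-k)/2}|\zeta_k|$, which satisfies $\sup_t\mathbb E\sqrt{D_t}<\infty$. The triangle inequality gives

$$\big|m_{t+1}/M-h_t\big|+\big|\sqrt{v_{t+1}}/M-|h_t|\big|\le C\big(1/n+\beta_2^{t/2}+D_t/M\big).$$

The part of a period on which $|h|$ is small has small measure. So for each $\omega$ we can fix $M$ such that

$$\sum_{t\le T}\mathbb E|H_t-\operatorname{sign}h_t|\le\omega T+o(T).$$

The projection inequality (16), with $u=1$, gives $\sum_tH_t(w_t-1)\le C\sqrt T$. Hence

$$\mathbb E\sum_t\operatorname{sign}(h_t)(w_t-1)\le2\omega T+o(T).$$

Within a period, $w_t$ varies by at most $C$ times the sum of the steps $\eta_t$ in that period. In a sum against $w_t\pm1$, we may therefore replace $h_t$ or $\operatorname{sign}h_t$ by its integral over $[0,1]$. The total error is at most $Cn\sum_t\eta_t+o(T)\le C\omega T+o(T)$.

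Applying this to $\operatorname{sign}h$ gives $\mathbb E\sum_t(1-w_t)\le C\omega T+o(T)$. Applying it to $h$ then gives

$$\mathbb ER_T\ge M\,\mathbb E\sum_th_t(1+w_t)\ge M\Big(2\int_0^1h-C\omega\Big)T-o(T).$$

A small $\omega$ proves (a).

(b) The denominator of AMSGrad is at least $\sqrt{1-\beta_2}\max_{k\le t}|g_k|$. On the event $g_1\le-K$, the total leftward movement of the iterates is therefore at most

$$D(K)=C\sum_{k\ge2}\frac{1}{\sqrt k}\cdot\frac{|g_k|}{\max\{K,|g_2|,\dots,|g_k|\}} .$$

Uniformly in $K$, the expectation of the second fraction is at most

$$\mathbb P\Big(\max_{2\le j<k}|g_j|\le k^{3/4}\Big)+\mathbb E\min\{1,|g_k|k^{-3/4}\}=O(k^{-3/4}\log k).$$

By dominated convergence, $\mathbb E D(K)\to0$ as $K\to\infty$. Also, $D(K)$ is independent of $g_1$. So with positive probability, $w_t\ge-1/2$ for all $t$. Since $R_T=\sum_t(1+w_t)$ is always nonnegative, (b) follows.

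The claim about HyAdamC is Theorem 1(a). □

## 6. Discussions

- **Role of the components.** Centering the second momentum makes the mean field affine, whereas the direction of Adam saturates. Forgetting allows recovery from an outlier, which the running maximum of AMSGrad prevents. Theorem 4 shows the cost of losing either property.
- **Arbitrary smooth sequences.** Suppose that (A1) holds, that exact gradients are available, and that $T$ is known. Feed HyAdamC the vectors $T^{-1/4}\nabla f_t(w_t)+\zeta_t$, with standard Gaussian $\zeta_t$. The scaled losses have squared variation at most $4G^2\sqrt T$, so Theorem 1 gives $\mathbb ER_T=O(T^{3/4})$ for the original losses. Thus randomizing the input restores sublinear regret with no restriction on the variation.
- **Scope.** Theorem 1 needs assumptions that [1] does not make, namely a box, smooth losses fixed in advance, and additive i.i.d. noise with a smooth density. Theorem 3(c) shows that some restriction is unavoidable. Our constants are not explicit and may be large in $d$ and $1/\varepsilon$. The $W$ term of the lower bound concerns HyAdamC and is not a minimax bound over all algorithms.

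## 7. Conclusions

The $O(\sqrt T)$ regret claimed for HyAdamC fails on general bounded sequences. Under (A1) and (A2), the method minimizes the losses plus one fixed linear term, with regret $O(\sqrt T+S_T)$. For symmetric noise that term vanishes and the regret is $O(\sqrt T+V_T)$, a guarantee that neither Adam nor AMSGrad satisfies. Both bounds are tight under the conditions of Theorem 3(b). It remains open whether the squared-variation bound extends to skewed noise when $d\ge2$, and what happens when the noise law depends on the weights.
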